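# Distributed Optimal Frequency Control of Lossless Network-Preserving Power Systems Beyond the Steady-State Stability Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu, Pang, Low and Mei proved local convergence of distributed optimal frequency control on a lossless network-preserving model, assuming that the energy function has a positive definite Hessian at the optimal operating point. Without load measurements they also need a hypothesis on the closed-loop trajectory. We remove the second assumption and weaken the first: the Hessian need be positive definite only when the rotor angles of the controllable generators are held fixed. We assume smooth strongly convex costs, a connected communication graph, a common clock, and first-order sign conditions on the remaining governors and on the exciters. For a sampled controller with a large enough integral gain and sampling interval, we prove three results. i) Every nondegenerate optimal operating point of this kind, including a saddle of the energy, is made locally exponentially stable, even if capacity limits bind. ii) For small steps, exponential convergence extends to compact regions of such nondegenerate points, from initial states that integral control alone brings to rest. iii) If the network cannot deliver the economic dispatch, a variant with vanishing steps, started likewise inside a compact well of the cost, keeps synchronism, restores the frequency, and approaches the stationary points of a penalized AC-constrained dispatch. We also prove a parity obstruction for smooth time-invariant controllers.

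**Index Terms:** Frequency control, network-preserving model, distributed control, steady-state stability limit.

## I. Introduction

Optimal frequency control merges secondary regulation and economic dispatch into one feedback loop. Wang et al. [1] treat it on a network-preserving model with nonlinear power flows and flux dynamics, in which only some generators are controllable and only these communicate.

Their main stability result [1, Theorem 3] assumes that the Hessian of the potential energy is positive definite at the optimum (assumption A4). Its controller needs the total net load. The version without load data [1, Theorem 5] assumes in addition that capacity is not binding and that $|P_{ei}-P_{ei}^*|\le\bar\beta_i|\omega_i|$ along the trajectory (assumption A5). This inequality fails whenever a frequency deviation is zero while the electrical power differs from its final value.

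Related work falls into two groups. The first uses energy functions. It covers voltage dynamics [2], [3], general dissipative generation [4], exponential rates [5] and some nonquadratic costs [6], and it keeps a condition of the type A4. The second uses time-scale separation; see the survey [7]. The closest result in this group is due to Simpson-Porco [8]. It allows general machine models, directed communication and strongly convex costs with barriers, and it needs no load data. It assumes that the grid is exponentially stable under primary control.

Both groups therefore presuppose a stable operating point at the economic optimum. The dispatch problem ignores the network and gives no such guarantee. The optimum may be deliverable only at unstable operating points, or not at all; Section VII gives an example of each. Decentralized integral control is known to enlarge the stable region [9], [10], but it does not reach the exact optimum [11].

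This paper obtains exact optimality in these situations, on the model of [1]. Its contributions are the following.

1. *Stability.* A4 is replaced by a weaker condition A4′, which allows up to $m-1$ negative directions when $m$ generators are controllable. Neither A5 nor load data is needed, and limits may bind. Convergence is locally exponential for suitable gains and a long enough sampling interval (Theorem 3).
2. *Obstruction.* No smooth time-invariant controller fed by frequencies and generator powers can exponentially stabilize, with the same controller rest state, two such points whose indices differ in parity (Theorem 4).
3. *Large disturbances.* With small steps, the same controller converges exponentially on compact regions where A4′ holds (Theorem 5).
4. *Transfer limits.* A variant needs neither nondegeneracy nor deliverability of the optimum. Within a compact well of the penalized cost, it approaches stationary points of the dispatch problem with the AC network included (Theorem 6).

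Several ingredients are borrowed. The inner loop is the integral control of [9]. Reading a gradient from the response of an energy-based system to a small push is the principle of equilibrium propagation [12]. The cancellation of a forward and a backward step, which squares an indefinite matrix, is used for min-max problems in [13]. The advantage of periodic over time-invariant compensation goes back to [14], and Theorem 4 is an odd-number argument in the sense of [15]. Probing has been used for model-free optimal power flow [16]. The optimization part of Theorem 6 follows Davis and Drusvyatskiy [17]. What is new, to our knowledge, is exact optimal frequency control with unknown loads and partial controllability when no stable operating point delivers the optimum.

Sections II and III give the model and the problem, and Section IV gives the controller. Section V states the main theorem. Section VI treats large disturbances, and Section VII gives examples. The proofs are in the Appendix.

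## II. Power System Models

### A. Power Network and Synchronous Generators

The buses of a connected lossless network are divided into controllable generator buses $\mathcal N_{CG}=\{1,\dots,m\}$, uncontrollable generator buses $\mathcal N_{UG}$, and load buses. A line with susceptance $B_{ij}>0$ carries

$$P_{ij}=B_{ij}V_iV_j\sin(\theta_i-\theta_j),\qquad Q_{ij}=B_{ij}\big(V_i^2-V_iV_j\cos(\theta_i-\theta_j)\big).$$

Each generator $i\in\mathcal N_G=\mathcal N_{CG}\cup\mathcal N_{UG}$ obeys

$$\begin{aligned}
&\dot\delta_i=\omega_i,\qquad M_i\dot\omega_i=P_i^g-D_i\omega_i-P_{ei},\qquad \dot P_i^g=-P_i^g/T_i+u_i^g,\\
&T'_{d0i}\dot E'_{qi}=E_{fi}-E_{qi},\qquad \dot E_{fi}=h_i(E_{fi},E_{qi}),
\end{aligned}\tag{1}$$

where, with $x_{ai}=x_{di}-x'_{di}$,

$$P_{ei}=\frac{E'_{qi}V_i\sin(\delta_i-\theta_i)}{x'_{di}},\quad
Q_{ei}=\frac{E'_{qi}V_i\cos(\delta_i-\theta_i)-V_i^2}{x'_{di}},\quad
E_{qi}=\frac{x_{di}E'_{qi}-x_{ai}V_i\cos(\delta_i-\theta_i)}{x'_{di}}.$$

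The bus balances are

$$\tilde D_i\dot\theta_i=P_{ei}-p_i-\sum_jP_{ij},\qquad 0=Q_{ei}-q_i-\sum_jQ_{ij},\tag{2}$$

with $P_{ei}=Q_{ei}=0$ at load buses. The loads $p_i,q_i$ are constant and unknown. All machine constants, including $D_i$ and $x_{ai}$, are positive, and $V_i>0$. We allow $\tilde D_i\ge0$, so that $\theta_i$ may be algebraic. Our $Q_{ei}$ is the injected reactive power, as (2) requires; [1, (4b)] prints its negative.

### B. Uncontrollable Generators and Exciters

**C1′:** For $i\in\mathcal N_{UG}$ the governor loop is $\dot P_i^g=\chi_i(P_i^g,\omega_i)$, with $\chi_i\in C^2$. At a point $(P_i^0,0)$ we have $\chi_i=0$, $\partial_1\chi_i<0$ and $\partial_2\chi_i\le0$.

**C2′:** For $i\in\mathcal N_G$, $h_i\in C^2$. At a point $(E_i^0,E_i^0)$ we have $h_i=0$, $\partial_1h_i<0$ and $\partial_2h_i\le0$.

These conditions follow from the passivity conditions C1 and C2 of [1] when the storage and dissipation functions are quadratic. In particular they hold for the governor and exciter [1, (14), (15)]. We do not cover dissipation that vanishes to higher order.

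### C. Potential Energy

Let $\delta_C=(\delta_i)_{i\in\mathcal N_{CG}}$. Let $y$ collect the other rotor angles and $\theta,E'_q,V$, and put $\xi=(\delta_C,y)$. Define

$$\begin{aligned}U(\xi)={}&\sum_{\text{lines}}\frac{B_{ij}}2\big(V_i^2+V_j^2-2V_iV_j\cos(\theta_i-\theta_j)\big)+\sum_i(p_i\theta_i+q_i\ln V_i)-\sum_{\mathcal N_{UG}}P_i^0\delta_i\\
&+\sum_{\mathcal N_G}\left[\frac{V_i^2+E_{qi}'^2-2E'_{qi}V_i\cos(\delta_i-\theta_i)}{2x'_{di}}+\frac{(E'_{qi}-E_i^0)^2}{2x_{ai}}\right].\end{aligned}$$

Then $\partial U/\partial\delta_i$ equals $P_{ei}$ on $\mathcal N_{CG}$ and $P_{ei}-P_i^0$ on $\mathcal N_{UG}$. Also $\partial U/\partial E'_{qi}=(E_{qi}-E_i^0)/x_{ai}$, and (2) reads

$$\tilde D_i\dot\theta_i=-\partial U/\partial\theta_i,\qquad \partial U/\partial V_i=0.$$

An *operating point* is a solution of $\nabla_yU=0$. It *delivers* the dispatch $\nabla_{\delta_C}U$. Let $r$ have entry one at every angle and zero elsewhere, and let $H=\nabla^2U$. Then

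$$r^T\nabla U\equiv\sigma:=\sum_ip_i-\sum_{\mathcal N_{UG}}P_i^0,\qquad Hr=0.\tag{3}$$

### D. Communication Network

**A1:** The controllable generators share a clock and communicate over a connected undirected graph with Laplacian $L$.

## III. Formulation of Optimal Frequency Control

### A. Economic Dispatch

Write $P=(P_i^g)_{i\in\mathcal N_{CG}}$ and $f(P)=\sum_if_i(P_i)$. The aim is to reach $\omega=0$ while solving

$$\min_P f(P)\quad\text{s.t.}\quad \mathbf 1^TP=\sigma,\quad \underline P_i\le P_i\le\overline P_i.\tag{4}$$

As in [1], we assume the following.

**A2:** $f_i\in C^2$ and $0<\alpha_i\le f_i''\le l_i$.

**A3:** $\sum_i\underline P_i\le\sigma\le\sum_i\overline P_i$.

Let $P^*$ be the unique solution of (4). Let $g_i(a)$ minimize $f_i(P_i)-aP_i$ over $[\underline P_i,\overline P_i]$. Each $g_i$ is Lipschitz and nondecreasing. The optimal prices form the nonempty closed interval

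$$\mathcal M=\Big\{a:\sum_ig_i(a)=\sigma\Big\},$$

and $g_i(a)=P_i^*$ for $a\in\mathcal M$.

### B. Condition on the Operating Point

When $H_{yy}\succ0$, define the synchronizing matrix of the controllable generators,

$$K=H_{\delta_C\delta_C}-H_{\delta_Cy}H_{yy}^{-1}H_{y\delta_C}.$$

It is symmetric, and $K\mathbf 1=0$ by (3). Assumption A4 of [1] says that $H$ is positive definite modulo $r$. Equivalently, $H_{yy}\succ0$ and $K$ is positive definite on $\mathbf 1^\perp$. We use the following instead.

**A4′:** $H_{yy}\succ0$, and $K$ is nonsingular on $\mathbf 1^\perp$.

The number of negative eigenvalues of $K$ is the *index* of the operating point. A4 is the case of index zero. Points of positive index are unstable under primary control (see the remark in Appendix A). Unlike A4, condition A4′ becomes weaker as more generators are made controllable.

## IV. Controller Design

### A. Anchoring the Controllable Rotors

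For $i\in\mathcal N_{CG}$ and a gain $\kappa>0$, set

$$u_i^g=P_i^g/T_i-\kappa\omega_i+\nu_i.\tag{5}$$

The *reference* $s=P+\kappa\delta_C$ then satisfies $\dot s=\nu$. Thus $P=s-\kappa\delta_C$ acts as a spring on each controllable rotor, and $\nu$ moves its anchor. Neither $s$ nor $\delta_C$ has to be measured.

A *branch* is a smooth map $s\mapsto\xi(s)$ on an open set $\mathcal S=\mathcal S+\mathbb R\mathbf 1$ such that $\xi(s+\kappa c\mathbf 1)=\xi(s)+cr$ and

$$\nabla_yU=0,\qquad\nabla_{\delta_C}U=s-\kappa\delta_C,\qquad H_\kappa:=H+\operatorname{diag}(\kappa I_m,0)\succ0.\tag{6}$$

Shifting $s$ along $\mathbf 1$ only rotates all angles together. Subsets of $\mathcal S$ will be shift invariant, and *compact* means compact modulo shifts.

Let $x$ collect the differential states of (1)–(2) other than $P$. For constant $s\in\mathcal S$, let $X(s)$ be the equilibrium over $\xi(s)$ with $\omega=0$, $E_f=E^0$, and $P_i^g=P_i^0$ on $\mathcal N_{UG}$. Let $\Psi(s)$ be the dispatch it delivers, and let $J=D\Psi$.

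**Lemma 1.** Suppose C1′ and C2′ hold.

1. Every operating point with $H_{yy}\succ0$ and $K+\kappa I\succ0$ lies on a branch.
2. On a branch, $\mathbf 1^T\Psi=\sigma$ and $J=K(K+\kappa I)^{-1}$. In particular, $J$ is symmetric and $\ker J=\ker K$.
3. For every compact $\Omega\subset\mathcal S$ there are $C,\alpha,\rho>0$ with the following property. Let the reference move linearly from $s\in\Omega$ to $s+\Delta$ during $[0,1]$ and then stay constant. If $b:=|x(0)-X(s)|+|\Delta|\le\rho$, then for all $t\ge0$,
$$|x(t)-X(s+\Delta)|+|P(t)-\Psi(s+\Delta)|\le Cb\,e^{-\alpha t}.$$

### B. Probe and Correction

Choose steps $\varepsilon_k>0$ and sampling intervals $\tau_k\ge1$. Put $t_0=\tau_0$, $t_k'=t_k+\tau_k$ and $t_{k+1}=t_k+2\tau_k$. Given a probe $e_k\in\mathbb R^m$, round $k$ applies

$$\nu(t)=\begin{cases}\varepsilon_ke_k,&t\in[t_k,t_k+1),\\ -\varepsilon_ke_k-\varepsilon_k\big(P(t_k')-P(t_k)\big),&t\in[t_k',t_k'+1).\end{cases}\tag{7}$$

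At all other times $\nu=0$. Generator $i$ needs only its own components. With $s_k=s(t_k)$,

$$s_{k+1}=s_k-\varepsilon_k\big(P(t_k')-P(t_k)\big).\tag{8}$$

To leading order this step is $-\varepsilon_k^2Je_k$. If $e_k$ is the gradient of a function of $P$, the gradient of that function with respect to $s$ is $J^Te_k$. Since $J=J^T$, the step is a descent step whatever the signs of the eigenvalues of $K$.

### C. Estimating the Optimal Dispatch

The generators run a proportional-integral consensus of the kind used in [1], driven by their own outputs:

$$\dot\mu=P-g(\mu)-L\mu-w,\qquad\dot w=L\mu,\qquad\mathbf 1^Tw=0.\tag{9}$$

Here $g(\mu)=(g_i(\mu_i))_i$. The last condition is automatic if $w_i$ is a sum of antisymmetric edge variables. The probe is

$$e_k=P(t_k)-g(\mu(t_k)).\tag{10}$$

**Lemma 2.** Suppose A1–A3 hold. For $\bar P$ with $\mathbf 1^T\bar P=\sigma$, put

$$n=\operatorname{dist}(\mu,\mathcal M\mathbf 1)+|w-\bar P+P^*|.$$

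For all $R,\alpha_0>0$ there are $C,\alpha>0$, independent of $\bar P$, such that the following holds. If $|P(t)-\bar P|\le be^{-\alpha_0t}$ and $n(0)+b\le R$, then $n(t)\le C(n(0)+b)e^{-\alpha t}$.

## V. Optimality and Stability

### A. Main Result

Consider the closed loop (1), (2), (5), (7), (9), (10), with state $v=(x,s,\mu,w)$. For a reference $s^*$ with $\Psi(s^*)=P^*$, define

$$\mathcal V=\{(X(s),s,a\mathbf 1,0):\ s\in s^*+\mathbb R\mathbf 1,\ a\in\mathcal M\}.$$

Every point of $\mathcal V$ is an equilibrium with nominal frequency, optimal dispatch and zero probe.

**Theorem 3.** Suppose A1–A3, C1′ and C2′ hold. Let $\xi^*$ be an operating point that delivers $P^*$ and satisfies A4′. Choose $\kappa>0$ and a constant step $\varepsilon_k=\varepsilon>0$ such that, at $\xi^*$,

$$K+\kappa I\succ0,\qquad\varepsilon\,\|K(K+\kappa I)^{-1}\|<\sqrt2.\tag{11}$$

Define $\mathcal V$ using the branch through $\xi^*$. Then there is $\tau_*$ with the following property.

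If $\tau_k\ge\tau_*$ for all but finitely many $k$, there are $C>0$ and $\bar q<1$ such that every solution starting close enough to $\mathcal V$ converges to a point $v_\infty\in\mathcal V$, and

$$|v(t)-v_\infty|\le C\bar q^{\,k}\operatorname{dist}(v(0),\mathcal V)\qquad(t\ge t_k).$$

For $k=0$ the bound holds for all $t\ge0$. In particular, every constant interval $\tau\ge\tau_*$ makes $\mathcal V$ locally exponentially stable.

The eigenvalues of $J$ are $\lambda/(\lambda+\kappa)$, where $\lambda$ runs over those of $K$. Hence (11) holds with $\varepsilon=1$ whenever $K\succeq-\kappa I/2$. Under the original assumption A4, one may therefore take any $\kappa>0$, $\varepsilon=1$ and any $\tau_k\to\infty$, with no tuning to the system.

An exponential rate in time needs a fixed $\tau\ge\tau_*$, and $\tau_*$ depends on the system. As in [1], capacity limits are enforced in steady state only.

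### B. An Obstruction for Time-Invariant Controllers

One choice of $(\kappa,\varepsilon,\tau)$ in Theorem 3 serves any finite family of operating points. Now consider instead any controller, even a centralized one, of the form

$$\dot\zeta=\Phi_1(\zeta,\omega,P^g,P_e),\qquad u^g=\Phi_2(\zeta,\omega,P^g,P_e),\qquad\Phi_1,\Phi_2\in C^1,\tag{12}$$

acting on the controllable generators.

**Theorem 4.** Suppose C1′ and C2′ hold. Let $\xi$ and $\xi'$ be operating points of the same system that deliver the same dispatch, satisfy A4′, and have indices of different parity. Suppose (12) has a rest state $\zeta^*$ at which the closed loop over $\xi$, written in relative angles, has a Hurwitz linearization. Then $\zeta^*$ also gives an equilibrium over $\xi'$, and that equilibrium is unstable.

## VI. Large Disturbances and Transfer Limits

Fix $\kappa$ and a branch. Call an initial state *recoverable* if $s(0)\in\mathcal S$ and the solution with $\nu\equiv0$ converges to the equilibrium over $\xi(s(0))$. This is the whole region of attraction under decentralized integral control, and it imposes no smallness.

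Let $\varphi$ be a continuous shift-invariant function on $\mathcal S$. A compact set $\Omega\subset\mathcal S$ is a *well* for $\varphi$ if $s(0)\in\Omega$ and $\varphi>\varphi(s(0))$ on $\partial\Omega$.

### A. Nonlocal Exponential Convergence

**Theorem 5.** Suppose A1–A3, C1′ and C2′ hold, and the initial state is recoverable. Let $\Omega$ be a well for $|\Psi-P^*|$ on which A4′ holds. Then for every small enough constant step $\varepsilon$, and every constant interval $\tau$ large enough for this $\varepsilon$ and initial state, the closed loop of Section V converges exponentially to an equilibrium with $\omega=0$ and $P=P^*$.

### B. When the Optimum Cannot Be Delivered

If no operating point delivers $P^*$, then no controller can settle at the solution of (4). The appropriate problem is

$$\min_{s\in\mathcal S}f(\Psi(s))\quad\text{s.t.}\quad\underline P_i\le\Psi_i(s)\le\overline P_i,\tag{13}$$

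which contains the AC power flow equations. For $\beta>0$, define the usual exact penalty

$$F(P)=f(P)+\beta\sum_i\operatorname{dist}\big(P_i,[\underline P_i,\overline P_i]\big),\qquad\varphi=F\circ\Psi.$$

Call $s$ *stationary* if $J(s)e=0$ for some $e\in\partial F(\Psi(s))$. We keep (5) and (7), and replace (9)–(10) by

$$e_k\in\partial F(P(t_k)),\qquad\varepsilon_k=(k+k_0)^{-1/2},\qquad\tau_k=1+\ln^2(k+k_0).\tag{14}$$

Each generator now probes with its own marginal cost. Of A1, only the common clock is used.

**Theorem 6.** Suppose A2, C1′ and C2′ hold, the initial state is recoverable, and $\Omega$ is a well for $\varphi$. The matrix $K$ may be singular. For all large enough $k_0$ the following hold.

1. The solution exists for all time, angle differences stay bounded, and $\omega(t)\to0$. Moreover, $x(t)-X(s_k)$ and $P(t)-\Psi(s_k)$ tend to zero, uniformly over $t\in[t_k,t_{k+1}]$.
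2. Every limit point of $(s_k)$, modulo shifts, is stationary and lies in the interior of $\Omega$.

The stationary points have the following properties.

3. A stationary point that respects the capacity limits is a KKT point of (13).
4. Suppose A3 holds and $\beta\ge\max_if_i'(\overline P_i)-\min_if_i'(\underline P_i)$. Then a stationary point satisfying A4′ delivers $P^*$.
5. Let $s^*$ be a KKT point of (13) with signed limit multipliers $\gamma^*$, where $|\gamma_i^*|\le\beta$. Suppose the gradients $\nabla\Psi_i(s^*)$ of the generators at a limit are linearly independent. Suppose also that $\mathcal L=f(\Psi)+\gamma^{*T}\Psi$ has a positive definite Hessian on $\mathbf 1^\perp$ at $s^*$. Then, for $s(0)$ near $s^*$, there is a well whose only stationary point modulo shifts is $s^*$. For this well, assertions 1 and 2 give $P(t)\to\Psi(s^*)$.

No rate of convergence is claimed in Theorem 6.

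## VII. Examples

In these examples every bus has a generator, and $p=q=0$, $P^0=0$. A negative output stands for a unit that absorbs power, such as a pumped-storage plant. In terms of the phasors $z_i=V_ie^{\mathrm j\theta_i}$,

$$U=\sum_{\text{lines}}\frac{B_{ij}}2|z_i-z_j|^2+\sum_i\left[\frac{|z_i-E'_{qi}e^{\mathrm j\delta_i}|^2}{2x'_{di}}+\frac{(E'_{qi}-E_i^0)^2}{2x_{ai}}\right].$$

This is a strictly convex quadratic in $(z,E'_q)$. Let $R(\delta)$ be its minimum. If all generators are controllable and the minimizer has nonzero voltages, then $H_{yy}\succ0$, the dispatch is $\nabla R$, and $K=\nabla^2R$.

We also use the *stiff limit* $B_{ij}=E_i^0=1$, $x'_{di}=x_{ai}=\epsilon\to0$. Substitute $z_i=e^{\mathrm j\delta_i}(1+\epsilon a_i)$ and $E'_{qi}=1+\epsilon b_i$. Then

$$U=R_0(\delta)+\epsilon\big[\ell_\delta(a)+\tfrac12|a-b|^2+\tfrac12|b|^2+\epsilon Q_\delta(a)\big],\qquad R_0=\sum_{\text{lines}}\big(1-\cos(\delta_i-\delta_j)\big),$$

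with $\ell_\delta$ linear and $Q_\delta$ quadratic. The minimizer of the bracket is smooth in $(\delta,\epsilon)$ up to $\epsilon=0$. Hence $R\to R_0$ in $C^2$ and $V_i\to1$.

### A. An Optimum Delivered Only at Unstable Points

Take five controllable generators on a ring, and put $\eta_l=\delta_l-\delta_{l+1}$. For $R_0$, consider the dispatch delivered by

$$\eta^0=(\pi/2,\,-\pi/2,\,2\pi/3,\,2\pi/3,\,2\pi/3).$$

Any solution with the same dispatch has $\sin\eta_l=\sin\eta_l^0+c$ for a common $c$. The first two lines force $c=0$. The other three angles then lie in $\{\pi/3,2\pi/3\}$ and sum to a multiple of $2\pi$. So $\eta^0$ is the only solution, and there $\partial^2R_0/\partial\delta_4^2=-1$. By compactness of the torus, for all nearby dispatches and small $\epsilon$, every operating point has positive index.

Now replace the first two angles by $\pm(\pi/2-c)$ with $c>0$ small, and call the resulting dispatch $P^*$. The reduced Hessian of $R_0$ has determinant

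$$\Big(\prod_l\cos\eta_l\Big)\sum_l\frac1{\cos\eta_l}=-\frac{\sin^2c}{8}\Big(\frac2{\sin c}-6\Big)\ne0.$$

This solution therefore persists for small $\epsilon$ and satisfies A4′. Take $f_i=(P_i-P_i^*)^2/2$ and wide limits. Then A4 fails at every operating point that delivers the optimum, and all of them are unstable under primary control. Theorem 3 applies.

### B. An Optimum Beyond the Transfer Limit

Take two identical controllable machines joined by one line, with $E^0>0$ and wide limits. Put $\eta=\delta_1-\delta_2$ and $x_\Sigma=2x_d'+1/B_{12}$. By symmetry the minimizer has equal internal voltages $E^0/(1+x_au)$, where $u=(1-\cos\eta)/x_\Sigma$. The terminal voltages are nonzero because $x_d'<x_\Sigma/2$. This gives

$$R=\frac{(E^0)^2u}{1+x_au},\qquad P_1=R'(\eta)=\frac{(E^0)^2x_\Sigma\sin\eta}{\big(x_\Sigma+x_a(1-\cos\eta)\big)^2}.$$

The sign of $R''$ is that of $x_a\cos^2\eta+(x_\Sigma+x_a)\cos\eta-2x_a$. It therefore vanishes at exactly two angles $\pm\eta_m$ per period, and $P_{\max}=R'(\eta_m)$ is the transfer limit.

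If $0<P_1^*<P_{\max}$, two operating points deliver $P^*$, with indices $0$ and $1$. Theorems 3 and 4 both apply to this pair.

If $P_1^*>P_{\max}$, no operating point delivers $P^*$. For $\kappa>2\max|R''|$, the map $\eta\mapsto s_1-s_2=\kappa\eta+2R'(\eta)$ is a diffeomorphism, so the branch is global. For $\beta$ as in assertion 4, $\varphi$ is a strictly decreasing function of $P_1\in[-P_{\max},P_{\max}]$. Hence $-\eta_m\le\eta\le2\pi-\eta_m$ is a well for every interior initial reference, and $\eta_m$ is its only interior stationary point. Theorem 6 gives $\omega\to0$ and $P_1\to P_{\max}$, which is the global solution of (13).

### C. The Condition on $H_{yy}$ Cannot Simply Be Omitted

Connect one controllable generator by identical lines to two identical uncontrollable ones. In the stiff limit there is a symmetric operating point near $\delta=(0,\pi,\pi)$. At this point $H$ is nonsingular modulo $r$, and it has a negative direction that is antisymmetric under exchange of machines 2 and 3.

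The symmetric subspace is invariant for every input. Near the equilibrium, the antisymmetric part $x_-$ of the state thus obeys $\dot x_-=(A_-+o(1))x_-$, regardless of the input. The remark in Appendix A, applied on the antisymmetric subspace, shows that $A_-$ has a positive eigenvalue. A quadratic Chetaev function for $A_-$ tolerates the $o(1)$ term. Hence no controller of generator 1 makes this point Lyapunov stable.

## VIII. Conclusion

On the lossless network-preserving model, exact optimal frequency control does not require an operating point that is stable under primary control. For local exponential stabilization it suffices that the energy be locally strongly convex with the controllable rotors held fixed, and that the synchronizing matrix be nondegenerate. Vanishing steps remove the nondegeneracy requirement and cover binding transfer limits. The price is a common clock and slow enough sampling. Line losses destroy the symmetry of $J$ and are not treated here.

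## Appendix

Constants $C,c,\alpha>0$ may change from line to line.

### A. Proof of Lemma 1

By the Schur complement, $H_\kappa\succ0$ if and only if $H_{yy}\succ0$ and $K+\kappa I\succ0$. The implicit function theorem and (3) give assertion 1.

Differentiating (6) gives $(K+\kappa I)\,d\delta_C=ds$ and $d\Psi=K\,d\delta_C$. Together with (3), this proves assertion 2.

For assertion 3, the algebraic variables are $V$ and those $\theta_i$ with $\tilde D_i=0$. Their Hessian block is a principal submatrix of $H_{yy}$ and is invertible. So near $X(s)$ the model is a $C^2$ differential equation.

Suppose its linearization has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Let $\tilde\xi$ be the $\xi$-part of the mode, including the algebraic variables. Eliminating $\omega$, $E_f$ and the uncontrollable powers gives

$$(H_\kappa+\lambda Z(\lambda))\tilde\xi=0.\tag{A.1}$$

The matrix $Z$ is diagonal, with these entries.

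| Variable | Entry of $Z(\lambda)$ |
|---|---|
| $\delta_i$, $i\in\mathcal N_{CG}$ | $M_i\lambda+D_i$ |
| $\delta_i$, $i\in\mathcal N_{UG}$ | $M_i\lambda+D_i-\partial_2\chi_i/(\lambda-\partial_1\chi_i)$ |
| $E'_{qi}$ | $(T'_{d0i}/x_{ai})\big(1-\partial_2h_i/(\lambda-\partial_1h_i)\big)^{-1}$ |
| $\theta_i$ | $\tilde D_i$ |
| $V_i$ | $0$ |

By C1′ and C2′, each entry is zero or has positive real part.

If $\lambda\ne0$, multiply (A.1) by $\tilde\xi^H/\lambda$ and take real parts. Both terms are nonnegative, so both vanish, and hence $Z\tilde\xi=0$. Thus $H_\kappa\tilde\xi=0$, and this also holds if $\lambda=0$. Therefore $\tilde\xi=0$. The eliminated variables then vanish as well, a contradiction.

So the linearization is Hurwitz. On a compact neighborhood of $\Omega$, the solution of its Lyapunov equation is continuous in $s$, and the nonlinear remainder is uniformly quadratic. This gives exponential stability with uniform constants and radius. Gronwall's inequality covers the interval $[0,1]$, and $P=s-\kappa\delta_C$ gives the bound on $P$. ∎

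*Remark.* Take $\kappa=0$, and let the controllable generators have constant outputs or governors as in C1′. Suppose $H$ has a negative direction and its algebraic block is positive definite. The real symmetric matrix $H+\lambda Z(\lambda)$ then has a negative eigenvalue for small $\lambda>0$. It is positive definite for large $\lambda$, since the entries of $\lambda Z$ at all differential variables tend to infinity. So it is singular at some $\lambda>0$, and the operating point is unstable.

### B. Proof of Lemma 2

Let $\bar\mu$ be the mean of $\mu$, and let $a$ be its projection onto $\mathcal M$. Put

$$\tilde\mu=\mu-a\mathbf 1,\quad\mu_\perp=\mu-\bar\mu\mathbf 1,\quad\tilde g=g(\mu)-P^*,\quad\tilde w=w-\bar P+P^*,\quad d=P-\bar P.$$

Then $|\tilde\mu|=\operatorname{dist}(\mu,\mathcal M\mathbf 1)$, $\tilde w\perp\mathbf 1$, and $\dot\mu=d-\tilde g-L\mu-\tilde w$. Also $|\tilde g|\le C|\tilde\mu|$, and $\tilde\mu_i\tilde g_i\ge0$ for each $i$.

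The function $W=\frac12|\tilde\mu|^2+\frac12\tilde w^TL^\dagger\tilde w$ is $C^1$, and

$$\dot W=\tilde\mu^Td-\tilde\mu^T\tilde g-\mu^TL\mu.\tag{B.1}$$

In particular $\dot W\le\sqrt{2W}\,|d|$, so $n(t)\le CR$. We claim that, in this range,

$$\tilde\mu^T\tilde g+\mu^TL\mu\ge c|\tilde\mu|^2.\tag{B.2}$$

If $\bar\mu\in\mathcal M$, then $\tilde\mu=\mu_\perp$ and A1 gives (B.2).

Suppose $\bar\mu>a=\max\mathcal M$; the remaining case is symmetric. Some $i$ has $g_i(a')>P_i^*$ for all $a'>a$. For this $i$ we have $P_i^*<\overline P_i$ and $f_i'(P_i^*)\le a$. Hence

$$g_i(a')-P_i^*\ge\min\{(a'-a)/l_i,\ \overline P_i-P_i^*\}\qquad(a'>a).$$

Since $\tilde\mu$ is bounded, $\tilde\mu^T\tilde g\ge c\max(\tilde\mu_i,0)^2$. Moreover, $0<\bar\mu-a\le\max(\tilde\mu_i,0)+|\mu_\perp|$ and $|\tilde\mu|^2=m(\bar\mu-a)^2+|\mu_\perp|^2$. This proves (B.2).

Finally, $\tilde w^T\tilde\mu=\tilde w^T\mu$, and

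$$\frac d{dt}\tilde w^T\mu=\mu^TL\mu+\tilde w^T(d-\tilde g-L\mu-\tilde w)\le-\tfrac12|\tilde w|^2+C(|\tilde\mu|^2+|d|^2).$$

For small $\epsilon>0$, the function $W_1=W+\epsilon\tilde w^T\mu$ is comparable to $n^2$. By (B.1) and (B.2) it satisfies $\dot W_1\le-cW_1+C|d|^2$. Integration proves the lemma. ∎

### C. Proofs of Theorems 3 and 5

*One round.* Fix a compact $\Omega\subset\mathcal S$ and a bounded range of steps $\varepsilon$. By Lemma 1, $\bar e(s):=\Psi(s)-P^*$ lies in $\mathbf 1^\perp$. For a reference $s$, define the *tracking error* as $|x-X(s)|+n$, with $\bar P=\Psi(s)$ in the definition of $n$. Let $a_k=|\bar e(s_k)|$, and let $b_k$ be the tracking error at $t_k$ relative to $s_k$.

Apply Lemmas 1 and 2 on a compact neighborhood of $\Omega$. Suppose a sampling interval starts with tracking error $b$ and moves the reference by $\Delta$, with $b+|\Delta|$ small. At time $t$ into the interval, the tracking error relative to the new reference is at most

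$$Ce^{-\alpha t}(b+|\Delta|).\tag{C.1}$$

The same bound holds for $|\dot v|$, because the right-hand sides are Lipschitz and vanish at rest.

Consequently there is $\rho_1>0$ such that the following estimates hold whenever $s_k\in\Omega$ and $b_k+\varepsilon a_k\le\rho_1$. Their constants do not depend on $\varepsilon$ or on $\tau_k\ge1$.

We have $e_k=\bar e(s_k)+O(b_k)$, and both moves in (7) are $O(\varepsilon(a_k+b_k))$. By (C.1),

$$P(t_k')-P(t_k)=\Psi\big(s_k+\varepsilon\bar e(s_k)\big)-\Psi(s_k)+O(b_k+e^{-\alpha\tau_k}a_k).$$

Insert this into (8) and apply Taylor's formula to $\Psi$ twice:

$$\bar e(s_{k+1})=\big(I-\varepsilon^2J(s_k)^2\big)\bar e(s_k)+O\big(\varepsilon^3a_k^2+b_k+e^{-\alpha\tau_k}a_k\big).$$

Let $q(s)$ be the norm of $I-\varepsilon^2J(s)^2$ on $\mathbf 1^\perp$. For a fixed constant $C_0$ we obtain

$$\begin{aligned}a_{k+1}&\le\big(q(s_k)+C_0\varepsilon^3a_k+C_0e^{-\alpha\tau_k}\big)a_k+C_0b_k,\\ b_{k+1}&\le C_0e^{-\alpha\tau_k}(a_k+b_k).\end{aligned}\tag{C.2}$$

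*Contraction.* Suppose that

$$q(s)+C_0\varepsilon^3|\bar e(s)|\le q_0<1\quad\text{on }\Omega.\tag{C.3}$$

Take $\bar q\in(\max\{q_0,1/2\},1)$ and put $N_k=a_k+4C_0b_k$. Choose $\tau_*$ so that

$$C_0(1+4C_0)e^{-\alpha\tau_*}\le\min\{\bar q-q_0,\ 1/4\}.$$

Then (C.2) gives

$$N_{k+1}\le\bar qN_k\ \text{ if }\tau_k\ge\tau_*,\qquad N_{k+1}\le CN_k\ \text{ in all cases}.\tag{C.4}$$

By (C.1), the path of $v$ during round $k$ has length at most $CN_k$. So if $N_k$ decays geometrically, then $v$ converges at the same rate to a point with $\Psi=P^*$ and zero tracking error. It remains to verify (C.3), and that the iterates stay where the estimates apply.

*Theorem 3.* Let $s^*$ be the reference of $\xi^*$. By Lemma 1, A4′ and (11), the symmetric matrix $\varepsilon^2J(s^*)^2$ has all its eigenvalues on $\mathbf 1^\perp$ in $(0,2)$. Thus $q(s^*)<1$, and (C.3) holds on a thin tube $\Omega$ around $s^*+\mathbb R\mathbf 1$.

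Since $J(s^*)$ is nonsingular on $\mathbf 1^\perp$, in a thin enough tube $|\bar e(s)|$ is comparable to the distance from $s$ to the axis. Applying (C.1) with $\Delta=0$ on $[0,t_0]$ bounds both $N_0$ and the initial path length by $C\operatorname{dist}(v(0),\mathcal V)$.

Only finitely many rounds have $\tau_k<\tau_*$, so (C.4) gives $N_k\le C\bar q^{\,k}N_0$ for as long as the estimates apply. Also $|s_{k+1}-s_k|\le CN_k$. For small $N_0$, induction therefore shows that $s_k\in\Omega$ and $b_k+\varepsilon a_k\le\rho_1$ for all $k$. ∎

*Theorem 5.* By compactness and A4′, $J^2\succeq cI$ on $\mathbf 1^\perp$ throughout $\Omega$. Hence $q(s)\le1-c\varepsilon^2$ for small $\varepsilon$. Since $\bar e$ is bounded on $\Omega$, (C.3) holds for small $\varepsilon$.

Choose $\Gamma>0$ with $|\bar e|\ge a_0+\Gamma$ on $\partial\Omega$. Reduce $\varepsilon$ so that $\varepsilon|\bar e|\le\rho_1/2$ on $\Omega$. Reduce it further so that $|\bar e|$ varies by less than $\Gamma/2$ along the segment $[s_k,s_{k+1}]$ whenever $s_k\in\Omega$ and $b_k\le\rho_1/2$.

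With $\nu\equiv0$, a recoverable solution eventually enters the neighborhood of Lemma 1, and so converges exponentially. By Lemma 2, $b_0\to0$ as $\tau\to\infty$. Take $\tau\ge\tau_*$ so large that $4C_0b_0<\Gamma/2$, that $b_0\le\rho_1/2$, and that the second line of (C.2) preserves the bound $b_k\le\rho_1/2$.

By induction, $a_k\le N_k\le\bar q^{\,k}N_0<a_0+\Gamma/2$. So the segment $[s_k,s_{k+1}]$ does not meet $\partial\Omega$, and the estimates apply for all $k$. ∎

### D. Proof of Theorem 4

Measure angles relative to $\delta_1$, and eliminate the algebraic variables near each of the two points. Let $\hat\xi$ denote the remaining components of $\xi$, and let $\hat U$ be the resulting local potential.

By Section II-C, the quantities $P_{ei}$, $E_{qi}$ and the active-power bus mismatches are affine functions of $\nabla\hat U$. For $P_{e1}$ this uses (3). These affine functions are the same near both points, and $\hat\xi$ enters the closed loop in no other way. Hence the vector field has the form $\mathcal F(\nabla\hat U(\hat\xi),\omega,P^g,E_f,\zeta)$ for a single map $\mathcal F$.

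The two points deliver the same dispatch, so they have the same value of $\nabla\hat U$. Thus $\zeta^*$ gives an equilibrium over both. Their Jacobians are

$$A=A_0\operatorname{diag}\big(\nabla^2\hat U(\hat\xi),I\big),\qquad A'=A_0\operatorname{diag}\big(\nabla^2\hat U(\hat\xi'),I\big),$$

with the same matrix $A_0$.

Inertia is additive under Schur complements. So each $\nabla^2\hat U$ is nonsingular, and its number of negative eigenvalues is the index of the point. Therefore $\det(-A)$ and $\det(-A')$ have opposite signs.

Since $A$ is Hurwitz, $\det(-A)>0$. Then $\det(\lambda I-A')$ is negative at $\lambda=0$ and positive for large $\lambda$. So $A'$ has a positive eigenvalue. ∎

### E. Proof of Theorem 6

*Preparation.* Multiply $\Psi$ by a smooth shift-invariant cutoff that equals one near $\Omega$. For the analysis we may then assume that $\Psi$ is defined on $\mathbb R^m$, and is bounded together with its first two derivatives.

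The function $\varphi$ is then $\ell$-Lipschitz for some $\ell$. By convexity of $F$ and Taylor's formula, there is $\Lambda>0$ such that

$$\varphi(s')\ge\varphi(s)+e^TJ(s)(s'-s)-\tfrac\Lambda2|s'-s|^2-C|\tilde P-\Psi(s)|\tag{E.1}$$

whenever $|\tilde P-\Psi(s)|\le1$ and $e\in\partial F(\tilde P)$. In particular, $\varphi+\frac\Lambda2|\cdot|^2$ is convex.

Choose $\Gamma>0$ with $\varphi\ge\varphi(s_0)+\Gamma$ on $\partial\Omega$. Fix $0<\varrho\le1/(2\Lambda)$ with $\varrho\ell^2/2<\Gamma/3$, and define the Moreau envelope

$$\psi(s)=\min_{s'}\Big\{\varphi(s')+\frac{|s'-s|^2}{2\varrho}\Big\}.$$

Its minimizer $\hat s$ is unique. Because $\varrho<1/\Lambda$, $\psi$ is $C^1$ with $\nabla\psi(s)=(s-\hat s)/\varrho$ [17, Lemma 2.2]. The Lipschitz bound gives $|\hat s-s|\le2\varrho\ell$ and $0\le\varphi-\psi<\Gamma/3$.

If $\nabla\psi(s)=0$, then $0\in\partial\varphi(s)$. The chain rule for a finite convex function of a smooth map gives $\partial\varphi=J^T\partial F(\Psi)$ [18, Theorem 10.6]. So every zero of $\nabla\psi$ in $\Omega$ is stationary.

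*One round.* All constants below are independent of $k$ and of large $k_0$. By (14), $e^{-\alpha\tau_k}=O(\varepsilon_{k+1}^2)$.

Recoverability and Lemma 1 give $|x(t_0)-X(s_0)|=O(e^{-\alpha\tau_0})$. As long as $s_k\in\Omega$, the probes are bounded and the moves in (7) are $O(\varepsilon_k)$. For large $k_0$, Lemma 1 therefore applies to each sampling interval in turn, and leaves an error of at most $C\rho e^{-\alpha\tau_k}$ at its end. Hence

$$P(t_k)=\Psi(s_k)+O(\varepsilon_k^2),\qquad P(t_k')=\Psi(s_k+\varepsilon_ke_k)+O(\varepsilon_k^2).$$

By (8) and the symmetry of $J$,

$$s_{k+1}=s_k-\varepsilon_k^2d_k,\qquad d_k=J(s_k)^Te_k+O(\varepsilon_k).$$

Apply (E.1) with $s'=\hat s_k$, and use $\varphi(\hat s_k)+|\hat s_k-s_k|^2/(2\varrho)\le\varphi(s_k)$. This gives

$$d_k^T(\hat s_k-s_k)\le-\frac{|\hat s_k-s_k|^2}{4\varrho}+C\varepsilon_k.$$

Using $\hat s_k$ as a trial point in the definition of $\psi(s_{k+1})$, we obtain

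$$\psi(s_{k+1})\le\psi(s_k)-\tfrac14\varepsilon_k^2|\nabla\psi(s_k)|^2+C\varepsilon_k^3.\tag{E.2}$$

*Assertion 1.* Take $k_0$ so large that $C\sum_k\varepsilon_k^3<\Gamma/3$ and $\ell|s_{k+1}-s_k|<\Gamma/3$. If $s_0,\dots,s_k\in\Omega$, then (E.2) gives

$$\varphi(s_k)<\varphi(s_0)+2\Gamma/3.\tag{E.3}$$

So the segment $[s_k,s_{k+1}]$ misses $\partial\Omega$. By induction, all iterates lie in $\Omega$.

During round $k$, Lemma 1 gives $|x(t)-X(s_k)|+|P(t)-\Psi(s_k)|=O(\varepsilon_k)$. Since $X(\Omega)$ is compact modulo rotation and has $\omega=0$, assertion 1 follows.

*Assertion 2.* By (E.2), $\sum_k\varepsilon_k^2|\nabla\psi(s_k)|^2<\infty$, whereas $\sum_k\varepsilon_k^2=\infty$. Suppose that $|\nabla\psi(s_k)|\ge2c>0$ infinitely often.

The gradient is uniformly continuous on $\Omega$, and $|s_{k+1}-s_k|\le C\varepsilon_k^2$. So each such index starts a finite block on which $|\nabla\psi|\ge c$, and over which $\sum\varepsilon_j^2$ exceeds a fixed positive number. Infinitely many of these blocks are disjoint, which contradicts summability.

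Thus $\nabla\psi(s_k)\to0$, and every limit point is stationary. It is interior by (E.3).

*Assertion 3.* Within the limits, every $e\in\partial F(P)$ equals $\nabla f(P)+\gamma$ for some $\gamma$ in the normal cone of the capacity box. So $J^Te=0$ is the KKT condition of (13).

*Assertion 4.* Under A4′, $Je=0$ forces $e\in\mathbb R\mathbf 1$. Hence $\Psi(s)$ minimizes $F$ on the hyperplane $\mathbf 1^TP=\sigma$.

The interval $[\min_if_i'(\underline P_i),\max_if_i'(\overline P_i)]$ contains every $f_i'(P_i^*)$ and some $a\in\mathcal M$. So $a-f_i'(P_i^*)$ has modulus at most $\beta$. By the definition of $g_i$, it is normal to $[\underline P_i,\overline P_i]$ at $P_i^*$. Thus $a\mathbf 1\in\partial F(P^*)$, and $P^*$ also minimizes $F$ on the hyperplane. Strict convexity gives $\Psi(s)=P^*$.

*Assertion 5.* Write $s=s^*+d$ with $d\perp\mathbf 1$ small. Since $\gamma^*$ is a subgradient of the penalty at $\Psi(s^*)$,

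$$\varphi(s)-\varphi(s^*)\ge\mathcal L(s)-\mathcal L(s^*)\ge c|d|^2.$$

So a thin tube around $s^*+\mathbb R\mathbf 1$ is a well once $s(0)$ is close enough to $s^*$.

Suppose $s$ is stationary, with penalty subgradient $\gamma$. Then

$$\nabla\mathcal L(s)+J(s)^T(\gamma-\gamma^*)=0.\tag{E.4}$$

The difference $\gamma-\gamma^*$ is supported on the generators that are at a limit at $s^*$. Linear independence therefore gives $\gamma-\gamma^*=O(|d|)$. Convexity of the penalty gives $(\gamma-\gamma^*)^T(\Psi(s)-\Psi(s^*))\ge0$.

Multiplying (E.4) by $d^T$ now yields $0\ge c|d|^2-C|d|^3$. Hence $d=0$ in a thin enough tube. ∎
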